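# MINIMAX ESTIMATION OF THE PARAMETRIC PART OF ERRORS-IN-VARIABLES PARTIALLY LINEAR ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the regression coefficient of a partially linear additive model in which all predictors are measured with error. The errors in the nonparametric part have known distributions that are ordinary smooth of order $\beta$. The additive functions have Sobolev smoothness $s\ge1$, and the bivariate design densities have Hölder smoothness $\alpha\ge1$. We construct an estimator that is $\sqrt n$-consistent for $\beta\le s-1/4$ and asymptotically normal for $\beta<s-1/4$, and we derive its rate for every $\beta>0$. Under a regularity condition on the error densities, which Laplace and double gamma difference errors satisfy, this rate is minimax optimal with no logarithmic gap. For $s=2$ and $\alpha=1$, the setting of Lee, Han and Park (2018), the range of $\sqrt n$-consistency grows from $\beta<1/2$ to $\beta\le7/4$, and the rate improves for every $\beta\ge1/2$. In that setting the minimax rate has three elbows when there are two or more additive components, and for $\beta>2$ it is slower than the rate with one component.

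*Key words and phrases:* Deconvolution, errors in variables, hyperbolic cross, jackknife, minimax lower bound, splines.

## 1. Introduction

Suppose that a response $Y$ is related to predictors $\mathbf X\in\mathbb R^p$ and $\mathbf Z\in[0,1]^d$ through

$$Y=\boldsymbol\theta^\top\mathbf X+m(\mathbf Z)+\varepsilon,\qquad m(\mathbf z)=m_0+m_1(z_1)+\cdots+m_d(z_d),\tag{1.1}$$

where $\mathrm E(\varepsilon|\mathbf X,\mathbf Z)=0$. The data are $n$ independent copies of $(Y,\mathbf X^*,\mathbf Z^*)$, with

$$\mathbf X^*=\mathbf X+\mathbf U,\qquad \mathbf Z^*=\mathbf Z+\mathbf V.$$

Throughout, $\mathbf U$, $\mathbf V$ and $(\mathbf X,\mathbf Z,\varepsilon)$ are mutually independent. The error $\mathbf U$ is centered with known covariance matrix $\boldsymbol\Sigma_{\mathbf U}$. The coordinates of $\mathbf V$ are independent with known distributions, and their characteristic functions decay like $|t|^{-\beta}$. We ask how well $\boldsymbol\theta$ can be estimated.

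Yu, Mammen and Park (2011) treated (1.1) without measurement errors. For $d=1$, Liang, Härdle and Carroll (1999) allowed errors in $\mathbf X$, Liang (2000) in $\mathbf Z$, and Zhu and Cui (2003) in both. The work closest to ours is Lee, Han and Park (2018), which covers general $d$ using the smooth backfitting method of Han and Park (2018). With twice continuously differentiable additive functions and a continuously differentiable design density, their estimator has the rate $n^{-1/2}$ for $\beta<1/2$, $n^{-1/2}\log n$ for $\beta=1/2$, and $n^{-1/(1+2\beta)}\sqrt{\log n}$ for $\beta>1/2$. We know of no faster rates under these conditions, and of no minimax lower bound for the problem.

Under the same smoothness we obtain the following rates.

| | $0<\beta\le7/4$ | $7/4<\beta\le2$ | $2<\beta\le9/2$ | $\beta>9/2$ |
|---|---|---|---|---|
| $d=1$ | $n^{-1/2}$ | $n^{-8/(9+4\beta)}$ | $n^{-8/(9+4\beta)}$ | $n^{-8/(9+4\beta)}$ |
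| $d\ge2$ | $n^{-1/2}$ | $n^{-8/(9+4\beta)}$ | $n^{-8/(5+6\beta)}$ | $n^{-5/(2+4\beta)}$ |

For Laplace errors, where $\beta=2$, the exponent rises from $1/5$ to $8/17$. We also prove that every entry is minimax optimal when the error densities are positive and have regular tails, in the sense of condition (B) in Section 4. The table is a special case of a result for any smoothness $s\ge1$ of the additive functions and $\alpha\ge1$ of the bivariate design densities.

The rate for $d=1$ is the one that Butucea (2007) found for the integral of a squared density in the convolution model. The two further regimes for $d\ge2$ come from additivity. To separate the components one must learn how $Z_\ell$ and $Z_{\ell'}$ depend on each other, and this dependence is blurred by two errors at once. Our lower bounds show that no estimator avoids the resulting cost.

Several of our tools are borrowed. Unbiased scoring by Fourier inversion goes back to Stefanski and Carroll (1990), and Butucea and Taupin (2008) applied it to smooth functions in parametric regression. Removing the quadratic bias of a plug-in estimator is central to Bickel and Ritov (1988), Robins et al. (2008) and Newey and Robins (2018). We do so with the half-sample jackknife of Quenouille (1949). We truncate a Gram matrix to a hyperbolic cross of the kind used for sparse grids, see Bungartz and Griebel (2004). The lower bounds use random signs, as in Ingster and Suslina (2003), and matching of Gaussian moments, as in Wang et al. (2008). To obtain the last two regimes, we combine these in a family that moves the design density and the regression functions together.

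Section 2 explains the bias correction, Section 3 defines the estimator, and Section 4 states and proves the theorems. The lemmas are proved in the Supplementary Materials at the end of the paper.

## 2. Additive Projection and Bias Correction

Let $\mathcal H$ be the space of square integrable additive functions. Let $\boldsymbol\eta$ and $\xi$ be the projections of $\mathrm E(\mathbf X|\mathbf Z=\cdot)$ and $\mathrm E(Y|\mathbf Z=\cdot)$ onto $\mathcal H$ under the law of $\mathbf Z$, so that $\xi=\boldsymbol\theta^\top\boldsymbol\eta+m$. Put

$$\mathbf W=(\mathbf X^{*\top},Y)^\top,\qquad\boldsymbol\mu=(\boldsymbol\eta^\top,\xi)^\top,\qquad\boldsymbol\Psi=\mathrm E\,\boldsymbol\mu(\mathbf Z)\boldsymbol\mu(\mathbf Z)^\top,$$

and $\mathbf D=\mathrm E\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}\{\mathbf X-\boldsymbol\eta(\mathbf Z)\}^\top$. By (1.1), the first $p$ rows of

$$\mathbf M=\mathrm E\,\mathbf W\mathbf W^\top-\mathrm{diag}(\boldsymbol\Sigma_{\mathbf U},0)-\boldsymbol\Psi\tag{2.1}$$

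are $(\mathbf M_{11},\mathbf M_{12})=(\mathbf D,\mathbf D\boldsymbol\theta)$. The task is therefore to estimate $\boldsymbol\Psi$.

Let $\boldsymbol\psi$ be a vector of additive basis functions. Suppose that $\hat{\mathbf G}$ and $\hat{\mathbf B}$ are sample means that approximate $\mathbf G=\mathrm E\,\boldsymbol\psi(\mathbf Z)\boldsymbol\psi(\mathbf Z)^\top$ and $\mathbf B=\mathrm E\,\boldsymbol\psi(\mathbf Z)\mathbf W^\top$, with $\hat{\mathbf G}$ symmetric and invertible. For any matrix $\mathbf A$ of the same size as $\mathbf B$, and $\mathbf T=\hat{\mathbf B}-\hat{\mathbf G}\mathbf A$, the plug-in estimator of $\boldsymbol\Psi$ satisfies

$$\hat{\mathbf B}^\top\hat{\mathbf G}^{-1}\hat{\mathbf B}=\big(\mathbf A^\top\hat{\mathbf B}+\hat{\mathbf B}^\top\mathbf A-\mathbf A^\top\hat{\mathbf G}\mathbf A\big)+\mathbf T^\top\hat{\mathbf G}^{-1}\mathbf T.\tag{2.2}$$

The first term is a sample mean. The second pairs each observation with itself, which creates a bias.

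Let the subscript $0$ refer to the whole sample and the subscripts $1,2$ to its two halves. Since $\mathbf T_0=(\mathbf T_1+\mathbf T_2)/2$, for any matrix $\boldsymbol\Omega$ we have

$$2\mathbf T_0^\top\boldsymbol\Omega\mathbf T_0-\tfrac12\big(\mathbf T_1^\top\boldsymbol\Omega\mathbf T_1+\mathbf T_2^\top\boldsymbol\Omega\mathbf T_2\big)=\tfrac12\big(\mathbf T_1^\top\boldsymbol\Omega\mathbf T_2+\mathbf T_2^\top\boldsymbol\Omega\mathbf T_1\big).\tag{2.3}$$

Thus the weights $(2,-\frac12,-\frac12)$ preserve the first term of (2.2). Apart from the randomness of $\hat{\mathbf G}^{-1}$, they turn the second term into products of independent factors.

## 3. Estimation of the Model

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2$ norm of a function on the unit interval or cube. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $\mathbb R$. The symbol $\lesssim$ hides constants that do not depend on $n$, on resolution levels, or on the distribution within the class defined in Section 4.

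Fix an integer $r>\max\{s,\alpha,\beta+1/2\}$. Let $\mathcal S_j$ be the space of $C^r$ splines of degree $r+1$ on $[0,1]$ with knots at the multiples of $2^{-j}$. Each $f\in\mathcal S_j$ is a unique combination of those cardinal B-splines on the grid $2^{-j}\mathbb Z$ that do not vanish identically on $[0,1]$. The same combination extends $f$ to a compactly supported $C^r$ function on $\mathbb R$. The B-splines active on a knot interval are linearly independent there, so scaling gives

$$\|f^{(a)}\|_2\lesssim2^{aj}\|f\|,\qquad\|f^{(a)}\|_\infty\lesssim2^{(a+1/2)j}\|f\|,\qquad0\le a\le r.\tag{3.1}$$

The smooth extension matters. A function with a jump at an endpoint of $[0,1]$ has a square integrable deconvolution only if $\beta<1/2$.

In the variable $z_\ell$, put $\mathcal W_{\ell j}=\mathcal S_j\ominus\mathcal S_{j-1}$ for $j\ge1$. Put $\mathcal W_{10}=\mathcal S_0$, and for $\ell\ge2$ let $\mathcal W_{\ell0}$ consist of the members of $\mathcal S_0$ with integral zero. These spaces decompose $\mathcal H$ orthogonally under Lebesgue measure. Members of $\mathcal W_{\ell j}$ are always extended to $\mathbb R$ as members of $\mathcal S_j$. Let $\boldsymbol\psi_{\ell j}$ be a vector listing an orthonormal basis of $\mathcal W_{\ell j}$. For $f\in\mathcal H$, let $f_{\ell j}$ be its component in $\mathcal W_{\ell j}$.

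For a compactly supported $C^r$ function $F$ of $z_\ell$, with Fourier transform $\mathcal FF(t)=\int e^{-\mathrm itz}F(z)\,dz$, define

$$F^\sharp(x)=\frac1{2\pi}\int e^{\mathrm itx}\,\frac{\mathcal FF(t)}{\phi_{V_\ell}(t)}\,dt,$$

where $\phi_{V_\ell}$ is the characteristic function of $V_\ell$. The operation acts entrywise on vectors and matrices. Under (A1) below the integral converges absolutely, and

$$\mathrm E\,F^\sharp(z+V_\ell)=F(z).\tag{3.2}$$

Now put $\beta_0=(\beta-s)_+$ and, for $d\ge2$,

$$\nu=\Big(1-\frac\alpha s\Big)_+,\qquad\gamma_1=\frac{4s}{4s+4\beta+1+4\nu\beta_0},\qquad\gamma_2=\frac{2s+\alpha}{2\alpha+4\beta}.\tag{3.3}$$

For $d=1$, take $\nu=0$ in $\gamma_1$ and take $\gamma_2=\infty$. Let $\gamma=\gamma_1\wedge\gamma_2$, and choose

$$J=\Big\lfloor\frac{\gamma\log_2n}{2s}\Big\rfloor,\qquad\Gamma=\big\{(i,j)\in\{0,\dots,J\}^2:\ s(i+j)+\alpha(i\vee j)\le2sJ\big\}.$$

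Let $\boldsymbol\psi(\mathbf z)$ and $\boldsymbol\psi^\sharp(\mathbf x)$ stack the vectors $\boldsymbol\psi_{\ell j}(z_\ell)$ and $\boldsymbol\psi^\sharp_{\ell j}(x_\ell)$ over $\ell\le d$ and $j\le J$. Define a symmetric matrix $\mathbf G^\sharp(\mathbf x)$ by its blocks

$$\mathbf G^\sharp_{\ell i,\ell'j}(\mathbf x)=\begin{cases}(\boldsymbol\psi_{\ell i}\boldsymbol\psi_{\ell j}^\top)^\sharp(x_\ell),&\ell=\ell',\\ \boldsymbol\psi_{\ell i}^\sharp(x_\ell)\,\boldsymbol\psi^\sharp_{\ell'j}(x_{\ell'})^\top,&\ell\ne\ell',\ (i,j)\in\Gamma,\\ \mathbf 0,&\ell\ne\ell',\ (i,j)\notin\Gamma.\end{cases}$$

Take $n$ even, discarding one observation if necessary. Let $\mathbb E_0,\mathbb E_1,\mathbb E_2$ denote averages over the whole sample and over its two halves. For $h=0,1,2$, put

$$\hat{\mathbf G}_h=\mathbb E_h\mathbf G^\sharp(\mathbf Z^*),\qquad\hat{\mathbf B}_h=\mathbb E_h\boldsymbol\psi^\sharp(\mathbf Z^*)\mathbf W^\top,\qquad\hat{\boldsymbol\Psi}_h=\hat{\mathbf B}_h^\top\hat{\mathbf G}_h^{-1}\hat{\mathbf B}_h.$$

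With $\hat{\boldsymbol\Psi}=2\hat{\boldsymbol\Psi}_0-(\hat{\boldsymbol\Psi}_1+\hat{\boldsymbol\Psi}_2)/2$, our estimator is

$$\hat{\boldsymbol\theta}=\hat{\mathbf M}_{11}^{-1}\hat{\mathbf M}_{12},\qquad\hat{\mathbf M}=\mathbb E_0\mathbf W\mathbf W^\top-\mathrm{diag}(\boldsymbol\Sigma_{\mathbf U},0)-\hat{\boldsymbol\Psi}.\tag{3.4}$$

Singular matrices are inverted in the Moore–Penrose sense. The estimator uses $s$, $\alpha$ and $\beta$, but not the constant $L$ below.

## 4. Theoretical Properties

Fix $s\ge1$, $\alpha\ge1$, $\beta>0$ and $L>1$, together with the laws of $\mathbf U$ and $\mathbf V$. We use the following conditions.

(A1) For some $c_1>0$, $|\phi_{V_\ell}(t)|\ge c_1(1+|t|)^{-\beta}$ for all $t$ and $\ell$. Also, $\mathrm E|\mathbf U|^4<\infty$.

(A2) The density of $\mathbf Z$ lies between $L^{-1}$ and $L$ on $[0,1]^d$. If $d\ge2$, the density $p_{\ell\ell'}$ of each pair $(Z_\ell,Z_{\ell'})$ has $C^\alpha$ norm at most $L$.

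(A3) The function $m$ and each coordinate of $\boldsymbol\eta$ can be written as $\sum_\ell f_\ell(z_\ell)$, where each $f_\ell$ has norm at most $L$ in the Sobolev space $H^s[0,1]$.

(A4) $|\boldsymbol\theta|\le L$, $\mathrm E(|\mathbf X|^2+\varepsilon^2\,|\,\mathbf Z)\le L$ and $\mathrm E(|\mathbf X|^4+\varepsilon^4)\le L$.

(A5) The smallest eigenvalue of $\mathbf D$ is at least $L^{-1}$.

Let $\mathcal P$ be the class of distributions that satisfy (1.1) and (A2)–(A5). The conditions of Lee, Han and Park (2018) imply (A1)–(A5) with $s=2$, $\alpha=1$ and some $L$. Here we count two continuous derivatives of the $m_\ell$ among their conditions. They list this smoothness only for $\boldsymbol\eta$, but use it for $m$ as well in deriving their (4.13). We do not need their sub-Gaussian tails, the symmetry of $\mathbf V$, or the independence of $\varepsilon$ from $(\mathbf X,\mathbf Z)$.

With $\gamma$ as in Section 3, put

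$$r_n=n^{-1/2}+n^{-\gamma}.$$

**Theorem 1.** *Let $s,\alpha\ge1$ and assume* (A1). *Then*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\,\sup_{P\in\mathcal P}P\big(|\hat{\boldsymbol\theta}-\boldsymbol\theta|>Cr_n\big)=0.$$

From (3.3), $\gamma\ge1/2$ exactly when $\beta\le s-1/4$, and $\gamma>1/2$ exactly when $\beta<s-1/4$. To describe the limit law in the latter case, define for additive $f$ and $g$

$$f^\sharp=\sum_{\ell}\sum_{j\ge0}f_{\ell j}^\sharp(Z_\ell^*),\qquad(fg)^\sharp=\sum_{i,j\ge0}\Big\{\sum_\ell(f_{\ell i}g_{\ell j})^\sharp(Z_\ell^*)+\sum_{\ell\ne\ell'}f^\sharp_{\ell i}(Z^*_\ell)\,g^\sharp_{\ell'j}(Z^*_{\ell'})\Big\}.\tag{4.1}$$

**Theorem 2.** *Let $s,\alpha\ge1$, assume* (A1) *with $\beta<s-1/4$, and fix $P\in\mathcal P$. Then the series in*

$$\mathbf S=(\mathbf X^*-\boldsymbol\eta^\sharp)(Y-\boldsymbol\theta^\top\mathbf X^*)-\mathbf X^*m^\sharp+(\boldsymbol\eta m)^\sharp$$

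*converge in $L^2(P)$, and $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta)\xrightarrow{d}N\big(\mathbf 0,\mathbf D^{-1}\mathrm{var}(\mathbf S)\mathbf D^{-1}\big)$.*

The lower bound needs one more condition on the errors.

(B) For each $\ell$, $|\phi_{V_\ell}(t)|\le c_2(1+|t|)^{-\beta}$, and $V_\ell$ has a density $p_{V_\ell}$ that is positive almost everywhere. For some $x_0>0$ and some integer $r_0\ge\beta$, each $p_{V_\ell}$ is $C^{r_0}$ on $\{|x|>x_0\}$, and $\int_{|x|>x_0}(p_{V_\ell}^{(r_0)})^2/p_{V_\ell}<\infty$.

For every $\beta>0$, the double gamma difference law with characteristic function $(1+t^2)^{-\beta/2}$, and any rescaling of it, satisfies both (B) and the bound in (A1). Indeed, its density is symmetric and, for $x>0$, proportional to $e^{-x}\int_0^\infty\{y(x+y)\}^{\beta/2-1}e^{-2y}dy$. On $|x|\ge1$ each derivative is therefore bounded by a multiple of the density. This family contains the Laplace law, and it is the family simulated by Lee, Han and Park (2018).

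**Theorem 3.** *Let $s,\alpha\ge1$, assume* (B), *and let $L$ be sufficiently large. There is $c_0>0$ such that, for all large $n$,*

$$\inf_{\tilde{\boldsymbol\theta}}\sup_{P\in\mathcal P}P\big(|\tilde{\boldsymbol\theta}-\boldsymbol\theta|\ge c_0r_n\big)\ge\tfrac14,$$

*where the infimum is over all estimators. This remains true if $H^s$ is replaced by $C^s$ in* (A3), *and if $\varepsilon$ is required to be Gaussian and independent of $(\mathbf X,\mathbf Z)$.*

Under (A1) and (B), therefore, $r_n$ is the minimax rate, and uniformly $\sqrt n$-consistent estimation is possible if and only if $\beta\le s-1/4$. The rate does not depend on $d$ when $\beta\le s$ or $\alpha\ge2s$. When $\alpha<s<\beta$, it is strictly slower for $d\ge2$ than for $d=1$. Taking $s=2$ and $\alpha=1$ gives the table in Section 1.

***Proof of Theorem 1.*** All bounds are uniform over $\mathcal P$. When $d=1$, terms with $\ell\ne\ell'$ are absent. Put

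$$k=2^J,\qquad\kappa=\frac{2sJ}{2s+\alpha},\qquad K=2^\kappa,\qquad\delta=k^{-2s}=K^{-2s-\alpha}\asymp n^{-\gamma}.$$

Since $s,\alpha\ge1$, we have $K^\alpha\ge k^{2/3}$. The choice of $J$ gives

$$\sqrt n\ge k^{s+\beta+1/4+\nu\beta_0}\quad\text{and, if }d\ge2,\quad\sqrt n\ge K^{\alpha+2\beta}.\tag{4.2}$$

By (3.2), $\mathrm E\hat{\mathbf B}_h=\mathbf B$ and $\mathrm E\hat{\mathbf G}_h=\mathbf G-\mathbf R$, where $\mathbf R$ consists of the blocks of $\mathbf G$ with $\ell\ne\ell'$ and $(i,j)\notin\Gamma$. By (A2), the eigenvalues of $\mathbf G$ lie in $[L^{-1},L]$.

Let $\boldsymbol\mu_J=\mathbf A^\top\boldsymbol\psi$ be the projection of $\boldsymbol\mu$ onto the span of $\boldsymbol\psi$ under Lebesgue measure. Put $\mathbf T_h=\hat{\mathbf B}_h-\hat{\mathbf G}_h\mathbf A$, $\boldsymbol\Delta_h=\hat{\mathbf G}_h-\mathrm E\hat{\mathbf G}_h$ and

$$\boldsymbol\zeta_J=\mathbf A^\top\boldsymbol\psi^\sharp(\mathbf Z^*)\mathbf W^\top+\mathbf W\boldsymbol\psi^\sharp(\mathbf Z^*)^\top\mathbf A-\mathbf A^\top\mathbf G^\sharp(\mathbf Z^*)\mathbf A.$$

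The next four lemmas hold under the conditions of Theorem 1.

**Lemma 1.** *$\|\boldsymbol\mu-\boldsymbol\mu_J\|\lesssim\delta^{1/2}$, $\|\mathbf R\|\to0$, $\|\mathbf R\mathbf A\|\lesssim\delta^{1/2}$ and $\|\mathbf A^\top\mathbf R\mathbf A\|\lesssim\delta$.*

**Lemma 2.** *Each entry of $\boldsymbol\zeta_J$ has $L^2(P)$ norm $\lesssim1+\sqrt n\,\delta$. If $\beta<s$, then $\boldsymbol\zeta_J$ converges in $L^2(P)$ to $\boldsymbol\zeta=\boldsymbol\mu^\sharp\mathbf W^\top+\mathbf W\boldsymbol\mu^{\sharp\top}-(\boldsymbol\mu\boldsymbol\mu^\top)^\sharp$, whose defining series converge absolutely in $L^2(P)$.*

**Lemma 3.** *Each column $\mathbf u$ of $\mathbf T_h$ satisfies $\|\mathrm{var}(\mathbf u)\|\lesssim\delta k^{-1/2}$.*

**Lemma 4.** *There are nonrandom numbers $t_{ij}$, $0\le i,j\le J$, with*

$$\sum_{i,j}t_{ij}=o(k^{-1/4}),\qquad\sum_{i,j}2^{i\vee j}t_{ij}=o(k^{1/2}),$$

*such that, with probability tending to one, $\|(\boldsymbol\Delta_h)_{\ell i,\ell'j}\|\le t_{ij}$ for all $h,\ell,\ell',i,j$.*

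By Lemma 1, $\boldsymbol\Omega=(\mathbf G-\mathbf R)^{-1}$ exists and has bounded norm for large $n$. On the event of Lemma 4 we have $\|\boldsymbol\Delta_h\|=o(k^{-1/4})$, so the same holds for $\hat{\mathbf G}_h^{-1}$. On that event, (2.2) gives

$$\hat{\boldsymbol\Psi}_h=\mathbb E_h\boldsymbol\zeta_J+\mathbf T_h^\top\hat{\mathbf G}_h^{-1}\mathbf T_h.\tag{4.3}$$

The coordinates of $\mathbf W-\boldsymbol\mu(\mathbf Z)$ are orthogonal to $\mathcal H$. Hence, with all functions evaluated at $\mathbf Z$,

$$\mathrm E\boldsymbol\zeta_J=\boldsymbol\Psi-\mathrm E(\boldsymbol\mu-\boldsymbol\mu_J)(\boldsymbol\mu-\boldsymbol\mu_J)^\top+\mathbf A^\top\mathbf R\mathbf A,\qquad\mathrm E\mathbf T_h=\mathrm E\boldsymbol\psi(\boldsymbol\mu-\boldsymbol\mu_J)^\top+\mathbf R\mathbf A.$$

Lemma 1 and (A2) now yield

$$\|\mathrm E\boldsymbol\zeta_J-\boldsymbol\Psi\|\lesssim\delta,\qquad\|\mathrm E\mathbf T_h\|\lesssim\delta^{1/2}.\tag{4.4}$$

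We next replace $\hat{\mathbf G}_h^{-1}$ by $\boldsymbol\Omega$ in (4.3), using

$$\hat{\mathbf G}_h^{-1}=\boldsymbol\Omega-\boldsymbol\Omega\boldsymbol\Delta_h\boldsymbol\Omega+\boldsymbol\Omega\boldsymbol\Delta_h\hat{\mathbf G}_h^{-1}\boldsymbol\Delta_h\boldsymbol\Omega.\tag{4.5}$$

Let $\mathbf u$ and $\mathbf v$ be columns of $\mathbf T_h$. They have $O(k)$ coordinates, so Lemma 3 and (4.4) give $\mathrm E|\mathbf u|^2+\mathrm E|\mathbf v|^2\lesssim\delta k^{1/2}$. The last term of (4.5) therefore contributes $o_p(\delta)$ to $\mathbf u^\top\hat{\mathbf G}_h^{-1}\mathbf v$.

For the middle term, note that the block $(\boldsymbol\Omega\mathbf u)_{\ell i}$ has only $O(2^i)$ coordinates. Thus

$$\mathrm E|(\boldsymbol\Omega\mathbf u)_{\ell i}|^2\lesssim\delta(1+2^ik^{-1/2}),$$

and likewise for $\mathbf v$. On the event of Lemma 4,

$$|\mathbf u^\top\boldsymbol\Omega\boldsymbol\Delta_h\boldsymbol\Omega\mathbf v|\le\sum_{\ell,\ell',i,j}t_{ij}\,|(\boldsymbol\Omega\mathbf u)_{\ell i}|\,|(\boldsymbol\Omega\mathbf v)_{\ell'j}|.$$

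By the Cauchy–Schwarz inequality, the right side has mean $\lesssim\delta\sum_{i,j}t_{ij}(1+2^{i\vee j}k^{-1/2})=o(\delta)$. Combining these bounds with (2.3) and (4.3), we obtain

$$\hat{\boldsymbol\Psi}=\mathbb E_0\boldsymbol\zeta_J+\tfrac12\big(\mathbf T_1^\top\boldsymbol\Omega\mathbf T_2+\mathbf T_2^\top\boldsymbol\Omega\mathbf T_1\big)+o_p(\delta).$$

Now let $\mathbf u$ be a column of $\mathbf T_1$ and $\mathbf v$ a column of $\mathbf T_2$. They are independent, so

$$\mathrm E\{(\mathbf u-\mathrm E\mathbf u)^\top\boldsymbol\Omega(\mathbf v-\mathrm E\mathbf v)\}^2=\mathrm{tr}\{\boldsymbol\Omega\,\mathrm{var}(\mathbf u)\,\boldsymbol\Omega\,\mathrm{var}(\mathbf v)\}\lesssim k(\delta k^{-1/2})^2=\delta^2.$$

The three remaining terms of $\mathbf u^\top\boldsymbol\Omega\mathbf v$ involve $\mathrm E\mathbf u$ or $\mathrm E\mathbf v$, and have $L^2$ norm $\lesssim\delta$ by (4.4) and Lemma 3. Using (4.4) once more, we conclude that

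$$\hat{\mathbf M}-\mathbf M=(\mathbb E_0-\mathrm E)(\mathbf W\mathbf W^\top-\boldsymbol\zeta_J)+O_p(\delta).\tag{4.6}$$

The fourth moments of $\mathbf W$ are bounded, so Lemma 2 shows that (4.6) is $O_p(r_n)$. By (A5), $\hat{\mathbf M}_{11}$ has a bounded inverse with probability tending to one. Since $\mathbf M_{12}=\mathbf M_{11}\boldsymbol\theta$, we then have

$$\hat{\boldsymbol\theta}-\boldsymbol\theta=\hat{\mathbf M}_{11}^{-1}\big\{(\hat{\mathbf M}-\mathbf M)_{12}-(\hat{\mathbf M}-\mathbf M)_{11}\boldsymbol\theta\big\}=O_p(r_n).\tag{4.7}$$

This proves the theorem. $\square$

***Proof of Theorem 2.*** Here $\delta=o(n^{-1/2})$. By Lemma 2, replacing $\boldsymbol\zeta_J$ by $\boldsymbol\zeta$ in (4.6) changes that expression by $o_p(n^{-1/2})$. Since $\xi-\boldsymbol\theta^\top\boldsymbol\eta=m$, the first $p$ coordinates of $(\mathbf W\mathbf W^\top-\boldsymbol\zeta)(-\boldsymbol\theta^\top,1)^\top$ form the vector $\mathbf S$. Hence (4.7) becomes

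$$\hat{\boldsymbol\theta}-\boldsymbol\theta=\mathbf D^{-1}(\mathbb E_0-\mathrm E)\mathbf S+o_p(n^{-1/2}),$$

and the central limit theorem applies. $\square$

***Proof of Theorem 3.*** Let $H_b$ be the monic Hermite polynomial of degree $b$ for the standard normal law.

**Lemma 5.** *For every integer $N\ge1$ there is $w\in C_c^\infty(0,1)$ such that*

$$\int_0^1H_b(w(x))\,x^a\,dx=0,\qquad1\le b\le N,\quad0\le a<r_0.$$

**Lemma 6.** *Assume* (B), *let $w$ be as in Lemma 5, and let $1\le b\le N$. For an integer $k\ge1$ and $\mathbf t\in\mathbb R^k$, let $g(z)=t_aH_b(w(kz-a+1))$ on the cell $[(a-1)/k,a/k)$, $1\le a\le k$. If $Z_\ell$ is uniform on $[0,1]$, then*

$$\mathrm E\big[\mathrm E\{g(Z_\ell)|Z_\ell^*\}^2\big]\lesssim k^{-2\beta-1}|\mathbf t|^2.$$

Adding independent noise with a fixed law cannot increase total variation distance, so we may take $\mathbf U=\mathbf 0$. We may also take $p=1$, by making any other coordinates of $\mathbf X$ independent standard normal variables with coefficient zero.

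We use Le Cam's method. Suppose that two mixtures of $n$-sample laws from $\mathcal P$ are within total variation distance $1/2$, and that $\theta$ is constant within each mixture. Then any estimator errs by at least half the difference of the two values, with probability at least $1/4$ under some $P\in\mathcal P$. A $\chi^2$ divergence of at most one is sufficient for the total variation bound.

For the rate $n^{-1/2}$, take $m=0$, $\theta\in\{0,n^{-1/2}\}$, and independent $X,\varepsilon,\mathbf Z$, with $X,\varepsilon$ standard normal and $\mathbf Z$ uniform. Pinsker's inequality gives the required bound. It remains to obtain $n^{-\gamma_1}$ and, for $d\ge2$, $n^{-\gamma_2}$.

*A family of distributions.* For $\boldsymbol\omega=(c,\mathbf q_1,\mathbf q_2)\in\mathbb R\times\mathbb R^2\times\mathbb R^2$ near zero, put

$$\mathbf C=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad\mathbf Q=\begin{pmatrix}\mathbf q_1^\top\\\mathbf q_2^\top\end{pmatrix},\qquad\boldsymbol\Sigma_{\boldsymbol\omega}=\begin{pmatrix}\mathbf C&\mathbf Q\\\mathbf Q^\top&\mathbf I_2\end{pmatrix}.$$

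Let $\Lambda_{\boldsymbol\omega}(u_1,u_2,x,y)$ be the ratio of the $N(\mathbf 0,\boldsymbol\Sigma_{\boldsymbol\omega})$ density to the $N(\mathbf 0,\mathbf I_4)$ density. For integers $k_1,k_2$ and $\boldsymbol\sigma\in\{-1,1\}^{k_1}$, substitute

$$u_1=\sum_{a=1}^{k_1}\sigma_aw(k_1Z_1-a+1),\qquad u_2=\sum_{a=1}^{k_2}w(k_2Z_2-a+1).$$

Let $\Pi$ be the law under which $\mathbf Z$ is uniform and $(X,Y)\sim N(\mathbf 0,\mathbf I_2)$ is independent of $\mathbf Z$. Let $P_{\boldsymbol\omega,\boldsymbol\sigma}$ have density proportional to $\Lambda_{\boldsymbol\omega}(u_1,u_2,X,Y)$ with respect to $\Pi$.

Under $P_{\boldsymbol\omega,\boldsymbol\sigma}$, the density of $\mathbf Z$ is proportional to the ratio of the $N(\mathbf 0,\mathbf C)$ and $N(\mathbf 0,\mathbf I_2)$ densities at $(u_1,u_2)$. Given $\mathbf Z$, the pair $(X,Y)$ is normal with mean

$$\frac{(\mathbf q_1-c\mathbf q_2)u_1+(\mathbf q_2-c\mathbf q_1)u_2}{1-c^2}$$

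and covariance matrix $\mathbf I_2-\mathbf Q^\top\mathbf C^{-1}\mathbf Q$. The mean is additive and the covariance matrix is constant. Hence (1.1) holds, with a Gaussian $\varepsilon$ independent of $(X,\mathbf Z)$, and

$$\theta=-\frac{(\mathbf Q^\top\mathbf C^{-1}\mathbf Q)_{12}}{1-(\mathbf Q^\top\mathbf C^{-1}\mathbf Q)_{11}}.\tag{4.8}$$

*Three pairs of hypotheses.* Let $\epsilon\in(0,1)$ be a small constant.

**Case I** ($d\ge1$). Take $k_1=\lceil n^{2/(4s+4\beta+1)}\rceil$ and $\rho=\epsilon k_1^{-s}$. The null is $\boldsymbol\omega=\mathbf 0$. The alternative has $\mathbf q_1=(\rho,\rho)^\top$, $\mathbf q_2=\mathbf 0$, $c=0$ and uniformly distributed $\boldsymbol\sigma$. Neither involves $u_2$. By (4.8), the values of $\theta$ differ by at least $\rho^2\asymp n^{-4s/(4s+4\beta+1)}$. This is of order $n^{-\gamma_1}$ unless $d\ge2$ and $\alpha<s<\beta$. Put $e_n=\rho k_1^{-\beta}$.

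**Case II** ($d\ge2$, $\alpha<s<\beta$). Take $k_1=\lceil n^{\gamma_1/(2s)}\rceil$, $k_2=\lceil k_1^\nu\rceil$ and $\rho=\epsilon k_2^{-s}$. Both hypotheses have $\mathbf q_1=\mathbf 0$ and $\mathbf q_2=(\rho,\rho)^\top$. The null has $c=0$. The alternative has $c=\epsilon k_1^{-\alpha}$ and uniformly distributed $\boldsymbol\sigma$. The values of $\theta$ differ by at least $\rho^2c^2\asymp k_1^{-2s}\asymp n^{-\gamma_1}$. Put $e_n=c(k_1k_2)^{-\beta}$.

**Case III** ($d\ge2$). Take $k_1=k_2=\lceil n^{1/(2\alpha+4\beta)}\rceil$ and $\rho=\epsilon k_1^{-s}$. Both hypotheses have $\mathbf Q=\rho\mathbf I_2$ and all $\sigma_a=1$. The null has $c=0$ and the alternative has $c=\epsilon k_1^{-\alpha}$. The values of $\theta$ differ by at least $\rho^2c\asymp n^{-\gamma_2}$. Put $e_n=c(k_1k_2)^{-\beta}$.

In Case II we have $2s/\gamma_1=2\alpha+2\beta(1+\nu)+1/2$. It follows that

$$ne_n^2\le\epsilon^2k_1^{1/2}\ \text{ in Cases I and II},\qquad ne_n^2\le\epsilon^2\ \text{ in Case III}.\tag{4.9}$$

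In every case the coefficient of $u_\ell$ in the conditional mean is $O(\epsilon k_\ell^{-s})$, while $u_\ell$ has $H^s$ and $C^s$ norms of order $k_\ell^s$. The design density differs from one by $O(ck_1^\alpha)=O(\epsilon)$ in $C^\alpha$ norm. The conditional covariance matrix tends to $\mathbf I_2$. Thus, for large $L$, small $\epsilon$ and large $n$, all these laws lie in $\mathcal P$ and in the variants of $\mathcal P$ named in the theorem.

*Expansion of the likelihood.* In each case $|\boldsymbol\omega|$ decays like a power of $n$. Choose $N$ so that $|\boldsymbol\omega|^{N+1}\lesssim n^{-2}$, and take $w$ from Lemma 5. The constants in the upper bounds below do not depend on $\epsilon$.

Differentiating a normal density in an off-diagonal covariance is the same as differentiating it once in each of the two corresponding variables (Plackett (1954)). Write $\boldsymbol\omega=(c,q_{11},q_{12},q_{21},q_{22})$, and let $\mathbf b=(b_0,b_{11},b_{12},b_{21},b_{22})$ range over the multi-indices of total degree at most $N$. Taylor's formula gives

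$$\begin{aligned}\Lambda_{\boldsymbol\omega}={}&\sum_{\mathbf b}\frac{\boldsymbol\omega^{\mathbf b}}{\mathbf b!}\,H_{b_0+b_{11}+b_{12}}(u_1)\,H_{b_0+b_{21}+b_{22}}(u_2)\,H_{b_{11}+b_{21}}(x)\,H_{b_{12}+b_{22}}(y)\\&+O\big(n^{-2}e^{(x^2+y^2)/20}\big).\end{aligned}\tag{4.10}$$

The remainder bound holds because $u_1,u_2$ are bounded and $\boldsymbol\Sigma_{\boldsymbol\omega}\to\mathbf I_4$. For the same reason, $\Lambda_{\boldsymbol\omega}\gtrsim e^{-(x^2+y^2)/20}$. By Lemma 5, each term with $\mathbf b\ne\mathbf 0$ has mean zero under $\Pi$. The normalizing constant of $P_{\boldsymbol\omega,\boldsymbol\sigma}$ is therefore $1+O(n^{-2})$, and can be absorbed into the remainder.

Let $\lambda_0$ and $\lambda_{\boldsymbol\sigma}$ be the densities, relative to $\Pi$, of one observation $(X,Y,\mathbf Z^*)$ under the null and the alternative. They are conditional expectations under $\Pi$ of the normalized $\Lambda_{\boldsymbol\omega}$. The pairs $(Z_\ell,Z_\ell^*)$ are independent under $\Pi$, so these densities satisfy (4.10) with each $H_b(u_\ell)$ replaced by $\mathrm E_\Pi\{H_b(u_\ell)|Z_\ell^*\}$.

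Put $\langle f,g\rangle_0=\mathrm E_\Pi(fg/\lambda_0)$, with norm $\|\cdot\|_0$. Since $\lambda_0\gtrsim e^{-(x^2+y^2)/20}$, the remainders have norm $O(n^{-2})$. The polynomial factors in $(x,y)$ contribute only constants to the norms of the other terms.

*Case III.* Only terms with $b_0\ge1$ survive in $\lambda_{\boldsymbol\sigma}-\lambda_0$. Each has a coefficient of order at most $c$, and a Hermite factor of positive degree in both $u_1$ and $u_2$. Applying Lemma 6 to both factors gives $\|\lambda_{\boldsymbol\sigma}-\lambda_0\|_0\lesssim e_n+n^{-2}$. By (4.9), the $n$-sample divergence satisfies $1+\chi^2\le\exp\{C\epsilon^2+o(1)\}$.

*Cases I and II.* Every surviving term has a factor $H_b(u_1)$ with $b\ge1$. In Case I its coefficient is $O(\rho^b)$. In Case II its coefficient is $O(c^b)$, and it also has a factor of positive degree in $u_2$. On the $a$-th cell, $H_b(u_1)$ depends on $\boldsymbol\sigma$ only through the factor $\sigma_a^b$. Separating odd and even $b$, we can write

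$$\lambda_{\boldsymbol\sigma}-\lambda_0=\sum_{a=1}^{k_1}\sigma_ah_a+h_0+\varrho_{\boldsymbol\sigma},$$

where $h_0,\dots,h_{k_1}$ do not depend on $\boldsymbol\sigma$. We have $\rho\le k_1^{-1}$ in Case I and $c\le k_1^{-1}$ in Case II. Hence Lemma 6 gives, for all $\mathbf t\in\mathbb R^{k_1}$,

$$\Big\|\sum_{a\ge1}t_ah_a\Big\|_0\lesssim e_nk_1^{-1/2}|\mathbf t|,\qquad\|h_0\|_0\lesssim e_nk_1^{-1},\qquad\|\varrho_{\boldsymbol\sigma}\|_0\lesssim n^{-2}.$$

The matrix $\boldsymbol\Xi=(\langle h_a,h_{a'}\rangle_0)_{a,a'\ge1}$ therefore has $\|\boldsymbol\Xi\|\lesssim e_n^2/k_1$. By (4.9), uniformly in $\boldsymbol\sigma$ and $\boldsymbol\sigma'$,

$$n\langle\lambda_{\boldsymbol\sigma}-\lambda_0,\lambda_{\boldsymbol\sigma'}-\lambda_0\rangle_0=n\boldsymbol\sigma^\top\boldsymbol\Xi\boldsymbol\sigma'+o(1).$$

Let $\boldsymbol\sigma$ and $\boldsymbol\sigma'$ be independent and uniform. Using $\cosh x\le e^{x^2/2}$ and $|\boldsymbol\Xi\boldsymbol\sigma|^2\le k_1\|\boldsymbol\Xi\|^2$, we get

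$$\begin{aligned}1+\chi^2&=\mathrm E\big(1+\langle\lambda_{\boldsymbol\sigma}-\lambda_0,\lambda_{\boldsymbol\sigma'}-\lambda_0\rangle_0\big)^n\\&\le\exp\{n^2k_1\|\boldsymbol\Xi\|^2/2+o(1)\}\le\exp\{C\epsilon^4+o(1)\}.\end{aligned}$$

In all three cases $\chi^2\le1$ for small $\epsilon$ and large $n$. Since $r_n\le2\max\{n^{-1/2},n^{-\gamma_1},n^{-\gamma_2}\}$, the theorem follows. $\square$

## Supplementary Materials

### S.1. Preliminary bounds

*Approximation.* Let $P_j$ be the $L^2[0,1]$ projection onto $\mathcal S_j$. For $0<s,\alpha<r$, the Jackson inequalities for splines state that

$$\sum_{j\ge0}2^{2sj}\|f-P_jf\|^2\lesssim\|f\|_{H^s}^2,\qquad\|f-P_jf\|\lesssim2^{-\alpha j}\|f\|_{C^\alpha};\tag{S.1}$$

see DeVore and Lorentz (1993, Chapters 7 and 12). Thus each coordinate $f$ of $\boldsymbol\mu$ satisfies

$$\sum_{\ell,j}2^{2sj}\|f_{\ell j}\|^2\lesssim1.\tag{S.2}$$

*Deconvolution.* Say that a scalar or vector function $F$ has *level $j$ and size $b$* if $\|F\|_2+2^{-jr}\|F^{(r)}\|_2\lesssim b$. If each $F_j$ has level $j$ and size $b_j$, then

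$$\Big\|\sum_jF_j^\sharp\Big\|_2^2\lesssim\sum_j2^{2\beta j}b_j^2,\qquad\|F_j^\sharp\|_\infty\lesssim2^{(\beta+1/2)j}b_j.\tag{S.3}$$

To see this, note that $\int(1+2^{-j}|t|)^{2r}|\mathcal FF_j(t)|^2dt\lesssim b_j^2$. Since $\beta>0$ and $r>\beta+1/2$,

$$\sup_t\sum_{j\ge0}\frac{2^{-2\beta j}(1+|t|)^{2\beta}}{(1+2^{-j}|t|)^{2r}}\lesssim1,\qquad\int\frac{(1+|t|)^{2\beta}}{(1+2^{-j}|t|)^{2r}}\,dt\lesssim2^{(2\beta+1)j}.$$

The first bound in (S.3) follows from (A1), Plancherel's identity and the Cauchy–Schwarz inequality in $j$. The second follows from (A1) and the Cauchy–Schwarz inequality in $t$.

Taking the supremum over unit-norm $f\in\mathcal W_{\ell j}$ in (3.1) gives $|\boldsymbol\psi_{\ell j}^{(a)}(x)|\lesssim2^{(a+1/2)j}$. For unit-norm $f\in\mathcal W_{\ell i}$ and $g\in\mathcal W_{\ell j}$, (3.1) and Leibniz's rule then give the following levels and sizes. We use them whenever we apply (S.3).

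| function | $f$ | $\boldsymbol\psi_{\ell j}$ | $fg$ | $f\boldsymbol\psi_{\ell j}$ |
|---|---|---|---|---|
| level | $i$ | $j$ | $i\vee j$ | $i\vee j$ |
| size | $1$ | $2^{j/2}$ | $2^{(i\wedge j)/2}$ | $2^{j/2}$ |

The density of $\mathbf Z$ and $\mathrm E(|\mathbf W|^2|\mathbf Z)$ are bounded, and $\mathbf V$ is independent of $(\mathbf W,\mathbf Z)$. Conditioning on $\mathbf V$ shows that, for $\ell\ne\ell'$,

$$\mathrm E(1+|\mathbf W|^2)|F(Z_\ell^*)|^2\lesssim\|F\|_2^2,\qquad\mathrm E|F(Z_\ell^*)|^2|\tilde F(Z_{\ell'}^*)|^2\lesssim\|F\|_2^2\|\tilde F\|_2^2.\tag{S.4}$$

*The set $\Gamma$.* The inequality that defines $\Gamma$ is equivalent to

$$i+j\le2\kappa-(\alpha/s)\{(i\vee j)-\kappa\}.\tag{S.5}$$

Hence $\Gamma$ contains all pairs with $i\vee j\le\kappa$, and $i+j\le2\kappa$ throughout $\Gamma$. The bound that (S.5) places on $i\wedge j$ is affine in $i\vee j$. It equals $\kappa$ at $\kappa$ and is at most $\nu J$ at $J$. So, on $\Gamma$, we have coordinatewise

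$$(i\vee j,\ i\wedge j)\le(1-\tau)(\kappa,\kappa)+\tau(J,\nu J),\qquad\tau=\frac{\{(i\vee j)-\kappa\}_+}{J-\kappa}.\tag{S.6}$$

### S.2. Proof of Lemma 1

The first assertion follows from (S.2).

Let $\ell\ne\ell'$ and $j\ge1$, and let $f\in\mathcal W_{\ell i}$ and $g\in\mathcal W_{\ell'j}$ have unit norm. Since $g\perp\mathcal S_{j-1}$, we may subtract $P_{j-1}p_{\ell\ell'}(z,\cdot)$ from the density in $\iint f(z)g(z')p_{\ell\ell'}(z,z')\,dz\,dz'$. By (S.1), the integral is $O(2^{-\alpha j})$. By symmetry, $\|\mathbf R_{\ell i,\ell'j}\|\lesssim2^{-\alpha(i\vee j)}$. The nonzero blocks have $i\vee j>\kappa$, so $\|\mathbf R\|\lesssim J^2K^{-\alpha}\to0$.

Put $\pi_{ij}=\delta^{-1}2^{-s(i+j)-\alpha(i\vee j)}$ outside $\Gamma$, and $\pi_{ij}=0$ on $\Gamma$. The nonzero entries are below one, and decrease geometrically along each row and column. Hence the row and column sums are bounded, and so is the operator norm of $(\pi_{ij})$.

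For columns $\mathbf a$ and $\mathbf b$ of $\mathbf A$, (S.2) now gives

$$|\mathbf a^\top\mathbf R\mathbf b|\lesssim\delta\sum_{\ell,\ell',i,j}\pi_{ij}\,(2^{si}|\mathbf a_{\ell i}|)(2^{sj}|\mathbf b_{\ell'j}|)\lesssim\delta,\qquad|\mathbf R\mathbf a|\lesssim\delta\sum_{j\le J}2^{sj}\sum_i\pi_{ij}\lesssim\delta^{1/2}.\quad\square$$

### S.3. Proof of Lemma 2

Let $f$ and $g$ be coordinates of $\boldsymbol\mu$, and let $W$ be a coordinate of $\mathbf W$. An entry of $\boldsymbol\zeta_J$ is a signed sum of terms of three kinds,

$$Wf_{\ell j}^\sharp(Z_\ell^*),\qquad(f_{\ell i}g_{\ell j})^\sharp(Z_\ell^*),\qquad f^\sharp_{\ell i}(Z^*_\ell)g^\sharp_{\ell'j}(Z^*_{\ell'}).$$

Here $i,j\le J$, and the last kind occurs only for $\ell\ne\ell'$ and $(i,j)\in\Gamma$. By (S.2)–(S.4) and $s\ge1$, their $L^2(P)$ norms are at most of the respective orders

$$2^{(\beta-s)j},\qquad2^{(\beta-s)(i\vee j)-(i\wedge j)/2},\qquad2^{(\beta-s)(i+j)}.$$

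If $\beta<s$, these bounds are summable over all $i,j\ge0$. Every pair eventually belongs to $\Gamma$, so both assertions follow.

If $\beta\ge s$, the first two kinds sum to $O(Jk^{\beta_0})$. The third sums to $O(J^2)$ if $\beta=s$. If $\beta>s$, then by (S.5) its sum is at most of order

$$K^{2\beta_0}\Big(1+\sum_{j>\kappa}2^{-\beta_0\alpha(j-\kappa)/s}\Big)\lesssim K^{2\beta_0}.$$

For $\beta\ge s$, (4.2) gives $n^{-1/2}J^2k^{\beta_0}\le J^2k^{-1/4}\delta\lesssim\delta$ and, when $d\ge2$, $n^{-1/2}K^{2\beta_0}\le\delta$. $\square$

### S.4. Proof of Lemma 3

The vector $\mathbf u$ is an average of at least $n/2$ independent copies of $\boldsymbol\psi^\sharp(\mathbf Z^*)W-\mathbf G^\sharp(\mathbf Z^*)\mathbf a$. Here $W$ is a coordinate of $\mathbf W$, and $\mathbf a$ holds the coefficients of the corresponding coordinate $f$ of $\boldsymbol\mu$. Take the inner product with a unit vector, and let $g$ be the additive function with that coefficient vector. It suffices to show that the result has $L^2(P)$ norm $\lesssim\sqrt n\,k^{-s-1/4}$.

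By (S.2)–(S.4), the term containing $W$ contributes $O(k^\beta)$. The blocks with $\ell=\ell'$ contribute at most a multiple of

$$\sum_{i,j\le J}2^{\beta(i\vee j)+(i\wedge j)/2-si}\le\sum_{i\le J}2^{-i/2}\sum_{j\le J}2^{\beta(i\vee j)}\lesssim k^\beta\sum_{i\ge0}(i+1)2^{-i/2}\lesssim k^\beta.$$

By (4.2), $k^\beta\le\sqrt n\,k^{-s-1/4}$.

For $\ell\ne\ell'$, the set $\{i:(i,j)\in\Gamma\}$ is either empty or of the form $\{0,\dots,I_j\}$. Summing over those $j$ for which it is nonempty, these blocks give

$$\sum_jg_{\ell'j}^\sharp(Z^*_{\ell'})\sum_{i\le I_j}f_{\ell i}^\sharp(Z_\ell^*).$$

By (S.2)–(S.4), this has $L^2(P)$ norm $\lesssim\sum_j2^{\beta j+\beta_0I_j}$. If $\beta_0=0$, the sum is $O(k^\beta)$ and we are done.

Suppose that $\beta_0>0$. From (4.2) and $K^\alpha\ge k^{2/3}$,

$$n^{-1/2}K^{\beta+\beta_0}\le K^{-s-\alpha}=k^{-s}K^{-\alpha/2}\le k^{-s-1/3},\qquad n^{-1/2}k^{\beta+\nu\beta_0}\le k^{-s-1/4}.$$

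For $j\le\kappa$, the inequalities $j+I_j\le2\kappa$ and $\beta_0\le\beta$ give $2^{\beta j+\beta_0I_j}\le K^{\beta+\beta_0}$. These levels contribute $O(\sqrt n\,Jk^{-s-1/3})$ in total, which is small enough.

For $j>\kappa$ we have $I_j<j$, so (S.6) gives

$$n^{-1/2}2^{\beta j+\beta_0I_j}\le k^{-s-1/4-(1-\tau)/12}\le k^{-s-1/4}2^{-(J-j)/12}.$$

Summing over $j$ completes the proof. $\square$

### S.5. Proof of Lemma 4

We use the matrix Bernstein inequality (Tropp (2012, Theorem 1.6)). Let $\mathbf N_a$ be independent, centered $d_1\times d_2$ matrices with $\|\mathbf N_a\|\le b$, such that both $\|\sum_a\mathrm E\mathbf N_a\mathbf N_a^\top\|$ and $\|\sum_a\mathrm E\mathbf N_a^\top\mathbf N_a\|$ are at most $\sigma^2$. Then

$$P\Big(\Big\|\sum_a\mathbf N_a\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{\sigma^2+bt/3}\Big).$$

Let $\mathbf N=\mathbf G^\sharp_{\ell i,\ell'j}(\mathbf Z^*)$. Put $v=2^{(2\beta+1)(i\vee j)}$ if $\ell=\ell'$, and $v=2^{2\beta(i+j)+(i\vee j)}$ otherwise. We claim that

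$$\|\mathrm E\mathbf N\mathbf N^\top\|+\|\mathrm E\mathbf N^\top\mathbf N\|\lesssim v,\qquad\|\mathbf N\|\lesssim(kv)^{1/2}.$$

Let the unit vector $\mathbf e$ represent $f\in\mathcal W_{\ell i}$. If $\ell=\ell'$, then $\mathbf N^\top\mathbf e=(f\boldsymbol\psi_{\ell j})^\sharp(Z_\ell^*)$. If $\ell\ne\ell'$, then $\mathbf N^\top\mathbf e$ is either zero or $f^\sharp(Z_\ell^*)\boldsymbol\psi_{\ell'j}^\sharp(Z_{\ell'}^*)$. In both cases (S.3) and (S.4) give $\mathrm E|\mathbf N^\top\mathbf e|^2\lesssim v$ and $|\mathbf N^\top\mathbf e|^2\lesssim kv$. Exchanging the roles of the two indices proves the claim.

Since $k\le n$, Bernstein's inequality and a union bound show that, for a large constant $C$, all blocks satisfy $\|(\boldsymbol\Delta_h)_{\ell i,\ell'j}\|\le C(v/n)^{1/2}\log n$ with probability tending to one. For $\ell=\ell'$, (4.2) gives $(v/n)^{1/2}\le k^{1/4-s}\le k^{-3/4}$. We may therefore take

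$$t_{ij}=C(k^{-3/4}+\chi_{ij})\log n,\qquad\chi_{ij}=n^{-1/2}\,2^{\beta(i+j)+(i\vee j)/2}\,\mathbf 1\{d\ge2,\ (i,j)\in\Gamma\}.$$

On $\Gamma$, the logarithms of $\chi_{ij}$ and $2^{i\vee j}\chi_{ij}$ are increasing affine functions of $(i\vee j,i\wedge j)$. By (S.6), it suffices to bound them at $(\kappa,\kappa)$ and $(J,\nu J)$. At these two points, (4.2) gives

$$n^{-1/2}K^{2\beta}\le K^{-\alpha},\qquad n^{-1/2}k^{\beta(1+\nu)}\le k^{-s(1-\nu)-1/4}\le k^{-5/4},$$

where we used $\beta-\beta_0\le s$ and $s(1-\nu)=s\wedge\alpha\ge1$. Consequently,

$$\chi_{ij}\le K^{1/2-\alpha}\vee k^{-3/4}\le k^{-1/3},\qquad2^{i\vee j}\chi_{ij}\le K^{1/2}\vee k^{1/4}.$$

There are $O(\log^2n)$ pairs $(i,j)$, the number $k$ grows like a power of $n$, and $K=k^{2s/(2s+\alpha)}$. The two required sums follow. $\square$

### S.6. Proof of Lemma 5

For bounded $w$, let $\Phi(w)\in\mathbb R^{Nr_0}$ collect the integrals in the statement. We first find a step function at which $\Phi$ vanishes.

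Let $y_1,\dots,y_N$ be the Gauss–Hermite nodes for the standard normal law, with positive weights $\pi_1,\dots,\pi_N$. The quadrature is exact up to degree $2N-1$, so $\sum_i\pi_iH_b(y_i)=0$ for $1\le b\le N$. Lyapunov's theorem states that the range of a finite nonatomic $\mathbb R^{r_0}$-valued measure is convex. Applied repeatedly, it gives a measurable partition $A_1,\dots,A_N$ of $[0,1]$ with $\int_{A_i}x^a\,dx=\pi_i\int_0^1x^a\,dx$ for $0\le a<r_0$. The function $w_0=\sum_iy_i\mathbf 1_{A_i}$ then satisfies $\Phi(w_0)=\mathbf 0$.

The derivative of $\Phi$ at $w_0$ maps $C_c^\infty(0,1)$ onto $\mathbb R^{Nr_0}$. If it did not, there would be polynomials $q_1,\dots,q_N$, not all zero, with $\sum_bH_b'(w_0(x))q_b(x)=0$ almost everywhere. Each $A_i$ has positive measure, so $\sum_bH_b'(y_i)q_b$ would be the zero polynomial for every $i$. But $H_1',\dots,H_N'$ form a basis of the polynomials of degree below $N$, and the $y_i$ are distinct. The matrix $(H_b'(y_i))$ is therefore invertible, which forces all $q_b$ to vanish.

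Choose $g_1,\dots,g_{Nr_0}\in C_c^\infty(0,1)$ such that the polynomial map $\mathbf t\mapsto\Phi(w_0+\sum_it_ig_i)$ has an invertible derivative at zero. Choose uniformly bounded $w_j\in C_c^\infty(0,1)$ that converge to $w_0$ almost everywhere. The coefficients of the polynomial map $\mathbf t\mapsto\Phi(w_j+\sum_it_ig_i)$ converge to those of the previous map. By the implicit function theorem, with the coefficients as parameters, this map has a zero for large $j$. That zero gives the required $w$. $\square$

### S.7. Proof of Lemma 6

Write $f=p_{V_\ell}$, extend $g$ by zero, and put $\bar f(x)=\int_0^1f(x-z)\,dz$. The quantity to be bounded is $\int(g*f)^2/\bar f$.

By Lemma 5, $g$ is orthogonal on each cell to the polynomials of degree below $r_0$. Let $\tilde g$ be its $r_0$-fold primitive from the left. Then $\tilde g$ and its first $r_0-1$ derivatives vanish at every cell boundary, and $\tilde g$ is supported on $[0,1]$. By scaling,

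$$\|g\|_2^2+k^{2r_0}\|\tilde g\|_2^2\lesssim|\mathbf t|^2/k.$$

The function $\bar f$ is continuous and positive, so it is bounded below on $|x|\le x_0+1$. Apply Plancherel's identity and (B), splitting the frequencies at $k$. The integral over this range of $x$ is then at most a multiple of

$$\int|\mathcal Fg(y)|^2(1+|y|)^{-2\beta}\,dy\lesssim k^{-2\beta}\|g\|_2^2+k^{2r_0-2\beta}\|\tilde g\|_2^2\lesssim k^{-2\beta-1}|\mathbf t|^2.$$

For $|x|>x_0+1$, integration by parts gives $(g*f)(x)=\int_0^1\tilde g(z)f^{(r_0)}(x-z)\,dz$. By the Cauchy–Schwarz inequality,

$$\frac{(g*f)(x)^2}{\bar f(x)}\le\int_0^1\tilde g(z)^2\,\frac{f^{(r_0)}(x-z)^2}{f(x-z)}\,dz.$$

By (B), the integral of the right side over $|x|>x_0+1$ is $\lesssim\|\tilde g\|_2^2\lesssim k^{-2r_0-1}|\mathbf t|^2$. Since $r_0\ge\beta$, the lemma follows. $\square$
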